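\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}

\title{On an elementary proof of zero duality gap\\
in extended monotropic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We derive the zero duality gap theorem of Bo\c{t}
and Csetnek directly from the separation theorem, by separating a horizontal
segment from an epigraph. The proof uses no calculus of conjugates or
$\varepsilon$-subdifferentials, and it weakens their semicontinuity assumption
to one which is also necessary.

\section{Preliminaries}

The subject of this note is the pair formed by the \textit{extended monotropic
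programming problem} and its dual,
\begin{align*}
(P)\qquad & \inf\Big\{g(x):=\sum_{i=1}^m f_i(x_i)\ :\ x=(x_1,\dots,x_m)\in S\Big\},\\
(D)\qquad & \sup\Big\{-\sum_{i=1}^m f_i^*(x_i^*)\ :\ x^*=(x_1^*,\dots,x_m^*)\in S^\bot\Big\}.
\end{align*}
Here each $f_i$ is a proper convex function on a real separated locally convex
space $X_i$, and $S$ is a closed linear subspace of $X=\prod_{i=1}^m X_i$ which
meets $\dom g=\prod_{i=1}^m\dom f_i$. The points of $\dom g\cap S$ are called
\textit{feasible}, and the optimal values are written $v(P)$ and $v(D)$.

The case $X_i=\R$ is due to Rockafellar \cite{rock}. For lower semicontinuous
functions on finite dimensional spaces, Bertsekas \cite[Proposition 4.1]{bert}
obtained $v(P)=v(D)$ from the closedness of the sets
$$T(x,\varepsilon):=S^\bot+\prod_{i=1}^m\partial_\varepsilon f_i(x_i)
\qquad (x\mbox{ feasible},\ \varepsilon>0).$$
His proof uses the $\varepsilon$-descent method, an inclusion for the
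$\varepsilon$-subdifferential of a sum, and the formula for the support function
of an $\varepsilon$-subdifferential. Bo\c{t} and Csetnek showed that lower
semicontinuity on the domains alone, as originally assumed in \cite{bert}, is
not enough. Their main result \cite[Theorem 3.2]{bc} (Theorem 6 in the arXiv
version) says that, in locally convex spaces, the closedness of these sets
implies $v(P)=v(D)$ whenever
\begin{equation}\label{bc}
\cl f_1,\dots,\cl f_m\mbox{ are proper}\quad\mbox{and}\quad
g=\cl g\ \mbox{ on }\dom(\cl g)\cap S.
\end{equation}
They deduce a version of the Hiriart-Urruty--Phelps formula \cite{hup} from the
Moreau--Rockafellar formula, and combine it with biconjugation and a formula for
the $\varepsilon$-subdifferential of an infimal convolution. Borwein, Burachik
and Yao \cite[Theorem 3.2]{bby} proved a more general statement by a shorter
argument, which avoids the last formula but still rests on the
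Hiriart-Urruty--Phelps formula. There are also extensions to cone constraints
\cite{bm} and to infinite sums \cite{lv}, whose proofs we have not examined.

Our aim is to show that none of these formulae is needed. In place of
\eqref{bc} we use only
\begin{equation}\label{H}
(\cl g)(z)\geq v(P)\quad\forall z\in S.
\end{equation}
This follows from \eqref{bc}, under which every $z\in S$ satisfies either
$(\cl g)(z)=+\infty$ or $(\cl g)(z)=g(z)\geq v(P)$. Section 2 illustrates the
two conditions. The proof is in Section 3 and does not depend on Section 2.

We now fix the notation. Dual spaces carry the weak$^*$ topology, $X^*$ is
identified with $\prod_{i=1}^m X_i^*$ through
$\langle x^*,x\rangle=\sum_{i=1}^m\langle x_i^*,x_i\rangle$, and $S^\bot$
consists of the elements of $X^*$ which vanish on $S$. The indicator function
$\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere. For an extended
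real-valued function $f$ we put $\dom f=\{x:f(x)<+\infty\}$, write $\epi f$ for
its epigraph, and define its \textit{lower semicontinuous hull} by
$\epi(\cl f)=\cl(\epi f)$. We call $f$ \textit{proper} if it omits the value
$-\infty$ and has nonempty domain. In that case its \textit{conjugate} is
$f^*(x^*)=\sup_y\{\langle x^*,y\rangle-f(y)\}>-\infty$, and its
\textit{$\varepsilon$-subdifferential} at $x\in\dom f$ is the convex set
\begin{align*}
\partial_\varepsilon f(x)
&=\{x^*:\langle x^*,y-x\rangle\leq f(y)-f(x)+\varepsilon\ \ \forall y\in\dom f\}\\
&=\{x^*:-f^*(x^*)\geq f(x)-\langle x^*,x\rangle-\varepsilon\}.
\end{align*}

Our tool is the \textit{separation theorem} \cite[Theorem 3.4(b)]{rudin}: if $A$
and $B$ are disjoint nonempty convex subsets of a separated locally convex
space, $A$ is closed and $B$ is compact, then $\sup_A\ell<\min_B\ell$ for some
continuous linear functional $\ell$. We also use two basic facts about dual
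spaces. The weak$^*$ continuous linear functionals on $X^*$ are the evaluations
at points of $X$ \cite[Section 3.14]{rudin}, and the closed subspace $S$
contains every point annihilated by $S^\bot$ \cite[Theorem 3.5]{rudin}.

Finally, we record weak duality in the form
\begin{equation}\label{weak}
v(D)\leq\inf_{z\in S}(\cl g)(z)\leq v(P).
\end{equation}
Indeed, let $x^*\in S^\bot$ be such that $c=-\sum_{i=1}^m f_i^*(x_i^*)$ is
finite. The continuous function $\langle x^*,\cdot\rangle+c$ lies below $g$,
hence below $\cl g$, and it equals $c$ on $S$. This gives the first inequality,
and $\cl g\leq g$ gives the second.

\section{Examples}

We first look at the counterexample of Bo\c{t} and Csetnek in the light of
\eqref{H}.

\begin{example}\label{ex1}\rm (cf. \cite[Section 2]{bc})
For a nonempty interval $I\subseteq(0,\infty)$ let
$C=(\{0\}\times I)\cup\inte(\R^2_+)$, and put
$$f_1(s,t)=t+\delta_C(s,t),\qquad f_2(w)=\delta_{\R_-}(w),\qquad
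S=\{(s,t,w)\in\R^3:s=w\}.$$
The feasible points are $(0,a,0)$ with $a\in I$, so $v(P)=\inf I$. We have
$f_1^*=\delta_{\R_-\times(-\infty,1]}$, $f_2^*=\delta_{\R_+}$ and
$S^\bot=\R(1,0,-1)$. Hence $v(D)=0$, and all the sets
$$T((0,a,0),\varepsilon)=S^\bot+\R_-\times[1-\varepsilon/a,1]\times\R_+
=\R\times[1-\varepsilon/a,1]\times\R$$
are closed. The choice made in \cite{bc} is $I=[3,\infty)$. It produces a
duality gap, and it violates \eqref{H} because $(\cl g)(0,0,0)=0<3=v(P)$.
\end{example}

Another interval shows that \eqref{H} is strictly weaker than \eqref{bc}.

\begin{example}\rm
Take $I=(0,\infty)$ in Example \ref{ex1}. Then $\cl g\geq0=v(P)$, so \eqref{H}
holds. Condition \eqref{bc} fails, since $g(0,0,0)=+\infty$ and
$(\cl g)(0,0,0)=0$.
\end{example}

\section{Zero duality gap by separation}

We come to the main result. Its last sentence is the theorem of Bo\c{t} and
Csetnek.

\begin{theorem}\label{main}
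Let $f_i$ be a proper convex function on a separated locally convex space $X_i$,
$i=1,\dots,m$, and let $S$ be a closed linear subspace of $\prod_{i=1}^m X_i$
which meets $\prod_{i=1}^m\dom f_i$. Assume that $T(x,\varepsilon)$ is closed for
every feasible $x$ and every $\varepsilon>0$. Then $v(P)=v(D)$ if and only if
\eqref{H} holds. In particular, \eqref{bc} implies $v(P)=v(D)$.
\end{theorem}

\noindent{\bf Proof.} By \eqref{weak} and feasibility, it suffices to prove
$v(D)\geq v(P)$ when \eqref{H} holds and $v(P)$ is finite. Fix $\varepsilon>0$
and a feasible $x$ with $g(x)-\varepsilon<v(P)$. We claim that
$0\in T:=T(x,\varepsilon)$.

Suppose not. Then there is $d\in S$ such that
\begin{equation}\label{sep1}
\langle y^*,d\rangle\leq-\varepsilon\quad\forall y^*\in T.
\end{equation}
Indeed, if $T$ is empty, take $d=0$. Otherwise, separate the closed convex set
$T$ from $\{0\}$ and rescale to obtain $d\in X$ satisfying \eqref{sep1}. As
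$T+S^\bot=T$, the functional $\langle\cdot,d\rangle$ is bounded above on the
subspace $S^\bot$. It therefore vanishes there, and $d\in S$.

The segment $[x,x+d]$ lies in $S$, where $\cl g>g(x)-\varepsilon$ by \eqref{H}.
So the compact convex set $[x,x+d]\times\{g(x)-\varepsilon\}$ is disjoint from
the closed convex set $\cl(\epi g)$. Separating them by a functional
$(x^*,-\beta)\in X^*\times\R$ gives
\begin{equation}\label{sep2}
\langle x^*,y-z\rangle<\beta\big(g(y)-g(x)+\varepsilon\big)
\quad\forall y\in\dom g\ \ \forall z\in[x,x+d].
\end{equation}
We make three substitutions in \eqref{sep2}.
\begin{itemize}
\item Taking $y=z=x$ gives $\beta>0$, so we may assume that $\beta=1$.
\item Taking $z=x$, and letting $y$ differ from $x$ in the $i$-th coordinate
only, gives $x_i^*\in\partial_\varepsilon f_i(x_i)$ for each $i$. Hence
$x^*\in T$.
\item Taking $y=x$ and $z=x+d$ gives $\langle x^*,d\rangle>-\varepsilon$.
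\end{itemize}
This contradicts \eqref{sep1} and proves the claim.

Since $S^\bot=-S^\bot$, the claim provides
$u^*\in S^\bot\cap\prod_{i=1}^m\partial_\varepsilon f_i(x_i)$. Thus
$$v(D)\geq-\sum_{i=1}^m f_i^*(u_i^*)
\geq g(x)-\langle u^*,x\rangle-m\varepsilon
=g(x)-m\varepsilon\geq v(P)-m\varepsilon.$$
Letting $\varepsilon\downarrow0$ finishes the proof.\hfill$\Box$

\begin{remark}\rm
(i) The plan of drawing a direction in $S$ from $0\notin T(x,\varepsilon)$, and
an almost optimal dual point from $0\in T(x,\varepsilon)$, belongs to the
$\varepsilon$-descent arguments of Rockafellar \cite{rock} and Bertsekas
\cite{bert}. Starting at an almost optimal point is as in \cite{bc,bby}, and the
final summation also appears in \cite{bby}.

(ii) For $d=0$, the separation in \eqref{sep2} is the textbook proof that
$\varepsilon$-subdifferentials are nonempty (see \cite[Section 3]{phelps}).
Separating the epigraph from a half-line which starts at $(x,g(x)-\varepsilon)$
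is a classical route to the support function formula for finite convex functions
on $\R^n$ (see \cite[Section 4.3]{bno}). The simplification made here is that,
once $d$ is scaled as in \eqref{sep1}, a single horizontal segment is enough.
Being compact, it can be separated strictly in any locally convex space, and no
support function or $\varepsilon$-subdifferential of a sum has to be computed.

(iii) Separating $0$ from $\cl T$ instead of $T$ shows, without any closedness
assumption on $T$, that \eqref{H} implies $0\in\cl T(x,\varepsilon)$ for every
feasible $x$ with $g(x)<v(P)+\varepsilon$. The closedness assumption in Theorem
\ref{main} may therefore be relaxed to
$\cl T(x,\varepsilon)\subseteq T(x,K\varepsilon)$ with a constant $K\geq1$, a
condition of the type introduced in \cite{bby}. The error $m\varepsilon$ in the
last display of the proof then becomes $mK\varepsilon$.
\end{remark}

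\end{document}
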